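# Step-Size Decay and the Failure of Sparse Acceleration in Relaxed Greedy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Power-Relaxed Greedy Algorithm with step sizes $\lambda_m=m^{-\alpha}$, $0<\alpha\le1$, has error at most $2\lambda_m^{1/2}$ on the convex hull of any dictionary. For a fixed finite dictionary the error is $O(\lambda_m)$, which suggests that sparse and well-conditioned problems are solved at the faster rate. We show that this acceleration can be delayed for a stretched-exponential time. For every $\varepsilon>0$ we construct $s$ unit vectors, with Gram matrix within $s^{-c}$ of the identity, and a convex combination of them on which the error exceeds $\lambda_m^{1/2+\varepsilon}$ from a polynomial time until time $\exp(s^c)$. The selection is exact and ties may be broken in any way. Thus the exponent $\alpha/2$ is already sharp for almost orthonormal dictionaries of size polylogarithmic in $m$. The result includes the Relaxed Greedy Algorithm and the Frank–Wolfe method with its standard schedule.

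## 1. Introduction

Relaxed greedy algorithms approximate a target by repeatedly averaging the current approximation with the atom best aligned with the residual. They appear in nonlinear approximation [6], in projection-free optimization [12] and in herding [2]. A main reason for using them is that they produce sparse approximations, so one would like to know how much they gain when the target itself is sparse.

We first fix the algorithm. Let $\mathcal D$ be a symmetric dictionary of unit vectors in a real Hilbert space, and let $y\in\operatorname{conv}(\mathcal D)$.

**Power-Relaxed Greedy Algorithm (PRGA, [7]).** Let $\lambda_m=m^{-\alpha}$, $f_0=0$ and $r_m=y-f_m$. At step $m$, choose any $g_m\in\mathcal D$ maximizing $\langle r_{m-1},g\rangle$.

*Step $m=1$.* Put $f_1=\langle y,g_1\rangle g_1$.

*Step $m\ge2$.* Put $f_m=(1-\lambda_m)f_{m-1}+\lambda_mg_m$.

The case $\alpha=1$ is the **Relaxed Greedy Algorithm (RGA)** of DeVore and Temlyakov [6]. With $f_1=g_1$ and $\lambda_m=2/(m+1)$ one obtains the standard **Frank–Wolfe method** for least squares.

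For $\alpha\le1$ one has $\|r_m\|\le2m^{-\alpha/2}$ [6, 7]. For $\alpha>1$ convergence can fail [4]. Berná [3] studied this failure in sparse regression and showed that two atoms suffice, with a residual floor proportional to $P_\alpha=\prod_{k\ge2}(1-k^{-\alpha})$. This points to $\alpha\le1$ as the right range for sparse learning, and leaves open what sparsity and incoherence achieve there.

There is good reason to expect a gain. For each finite dictionary, the perceptron cycling theorem and its weighted versions give $\|r_m\|\le C(\mathcal D,y)\lambda_m$ [1, 5, 8, 9]. Harks [10] extended the fast rate to nonlinear problems on polytopes. Harks and Prochno [11] proved that, for $\alpha=1$, the constant is polynomial after a random perturbation of the atoms. The examples known to us in which the slow rate persists until step $m$ either have dimension of order $m$ [11, 12] or are badly conditioned, like the thin triangles in [11].

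The question is therefore the following. If $y$ is a combination of $s$ almost orthonormal atoms, is $\|r_m\|\le\operatorname{poly}(s)\lambda_m$? Failing that, can the exponent $1/2$ be improved at all, at a cost polynomial in $s$?

We prove that both answers are negative, for every $\alpha\in(0,1]$. The greedy rule makes the coefficients of the residual oscillate on the scale of one step. Weak correlations between atoms can rectify this oscillation and pass it on, enlarged, to atoms that are selected less often. A cascade of such stages produces almost the largest error that the general upper bound permits.

Section 2 contains the main theorem, its proof, and a complementary upper bound for very small coherence. Section 3 compares the result with other greedy methods, and Section 4 discusses its consequences and limits. Three auxiliary lemmas are proved in the Appendix.

## 2. Main theoretical result

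**Theorem 2.1.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ with the following property. For every sufficiently large $s$ there are unit vectors $x_1,\dots,x_s\in\mathbb R^s$, whose Gram matrix $G$ satisfies*
$$\|G-I\|_{2\to2}\le s^{-c},$$
*and a target $y=\sum_ip_ix_i$ with $p_i>0$ and $\sum_ip_i=1$, such that the following holds. If $0<\alpha\le1$ and $s\ge s_0(\varepsilon,\alpha)$, then every realization of the PRGA over $\mathcal D=\{\pm x_1,\dots,\pm x_s\}$ satisfies*
$$s^{-9}\lambda_m^{1/2+\varepsilon}\le\|r_m\|_2\le2\lambda_m^{1/2}\qquad\text{whenever }\lambda_m\le s^{-17}\text{ and }m\le\exp(s^c).$$
*The same is true for the schedule $\lambda_m=2/(m+1)$. In all cases the first step may be replaced by $f_1=g_1$.*

The proof occupies Sections 2.1–2.7. Most atoms are *idle*: they only set the level that a correlation must reach to be selected. Some of the others form a *ladder* of amplifiers. The rest run a Boolean circuit that generates the input of the ladder.

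Constants $C$ may depend on $\varepsilon$ and on the schedule. The notation $o(\cdot)$ refers to $s\to\infty$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

### 2.1. Rescaling

Put $\tau_t=\prod_{u=2}^t(1-\lambda_u)^{-1}$, $a_t=\lambda_t\tau_t$, $a_0=0$ and $W_t=\tau_tr_t$. Then
$$\tau_t=a_1+\dots+a_t,\qquad W_t=W_{t-1}+a_t(y-g_t)\quad(t\ge2).\tag{1}$$
If $\lambda_t=1/t$, then $a_t=1$ for all $t\ge1$. For the other schedules, the identity
$$1-a_{t-1}/a_t=\lambda_{t-1}\bigl(1-\lambda_t^{-1}+\lambda_{t-1}^{-1}\bigr)$$
gives
$$C^{-1}\lambda_ta_t\le a_t-a_{t-1}\le\lambda_ta_t.\tag{2}$$
In particular $(a_t)$ is always nondecreasing. The upper bound in the theorem is Lemma A.1(i).

Write
$$W_t=\sum_ie_i(t)x_i,\qquad c_i(t)=\langle W_t,x_i\rangle,\qquad L_t=\max_i|c_i(t)|.$$
The *length* of a time interval $[u,t]$ will mean $\tau_t-\tau_u$. The coefficient $e_i$ grows at rate $p_i$ per unit length. If $g_t=\pm x_i$, we speak of a positive or negative *pick* of atom $i$, of weight $a_t$. For $t\ge2$ it changes $e_i$ by $\mp a_t$.

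### 2.2. The dictionary and the target

With an absolute integer $C_0$ specified below, let
$$q=\lfloor s^{1/(4C_0+36)}\rfloor,\quad K=\lfloor q^{\varepsilon/6}\rfloor,\quad J=\lfloor K^{1/3}\rfloor,\quad\Lambda=16+4J,\quad b=Kq,$$
$$n=200qK^2,\qquad\rho=\sqrt q\,K^{-4},\qquad A_j=q\rho^{j-1},\qquad T_j=s^9(2n)^j.$$
Level $j$ of a ladder will have amplitude $A_j$ and time scale $T_j$. The exponent in the theorem comes from the inequality
$$\rho\ge(2n)^{1/2-\varepsilon},\tag{3}$$
which holds for large $s$.

Split $\{1,\dots,b\}$ into $q$ groups of size $K$. Lemma A.2 provides a $b\times b$ matrix $\Theta$ with these properties:

- Each row has exactly one nonzero entry in each group, and this entry is $\pm1$.
- The supports of two distinct rows share at most $2q/K$ columns.
- $\|\Theta\|\le C\sqrt b$.

**Idle and working atoms.** There will be at most $s^{1/4}$ *working* atoms. The remaining *idle* atoms $x_1,\dots,x_N$ are orthonormal. Let $\bar x=N^{-1}\sum_{i\le N}x_i$ and $\gamma=1-1/N$. The working atoms have the form $\bar x+x_i'$, where the $x_i'$ are orthogonal to the idle atoms and have a Gram matrix $\Gamma$ with diagonal $\gamma$.

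The matrix $\Gamma$ is block diagonal, with one block for each $k=1,\dots,J$. We now describe block $k$.

**The ladder.** It has atoms $(j,i,\pm)$ for $1\le j\le k$ and $1\le i\le b$, with target coefficients $p^{(j)}=5A_j/T_j$. Define $B$ by $(Bz)_{1,i,\pm}=0$ and
$$(Bz)_{j+1,i,\pm}=\mp\frac\rho q\sum_l\Theta_{il}(z_{j,l,+}+z_{j,l,-}).$$
Then $\|B\|\le CK^{-7/2}$. Let $D$ be diagonal with value $D_j$ on level $j$, where $D_1=\gamma$ and $D_{j+1}=\gamma-2K^{-8}D_j$. Then $4/5\le D_j\le1$, and
$$\Gamma_{\rm lad}=(I+B)D(I+B)^\top$$
has diagonal $\gamma$.

**The clocks.** These are $k+1$ atoms whose coefficients in $W_t$ are denoted by $\psi_1,\dots,\psi_k,\psi_*$. Their target coefficients are $1/(8T_j)$ for $1\le j\le k$, and $1/(4s^4T_k)$ for the last one. The reciprocal of the target coefficient is the *period* of the clock.

**Addresses.** In $\mathbb Z_n$ define the *slots*
$$Q_{r,+}=\{20r-19,\dots,20r-10\},\qquad Q_{r,-}=Q_{r,+}+n/2\qquad(1\le r\le q).$$
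Given *digits* $\delta_1,\dots,\delta_k\in\mathbb Z_n$, define *addresses* $\iota_{k+1},\dots,\iota_1$, starting with $\iota_{k+1}=1$. Suppose that $\iota_{j+1}=i$, that $\delta_j\in Q_{r,\pm}$, and that the nonzero entry $\Theta_{il}$ in group $r$ has this same sign $\pm$. Then put $\iota_j=l$. In all other cases $\iota_j$ is empty.

**The circuit.** It consists of gates $0,\dots,R-1$, with values $\beta_v\in\{\pm1\}$. Gate $0$ is a starter whose value is not used, and $\beta_1=1$. For $v\ge2$ the rule is
$$\beta_v=\operatorname{sign}\Bigl(\chi_v+\sum_{1\le v'<v}w_{vv'}\beta_{v'}\Bigr),\tag{4}$$
where $\chi_v$ is either $0$ or one of $\psi_1,\dots,\psi_k$. These gates come in three groups, in the following order.

1. *Readings.* A reading of clock $j$ consists of the consecutive gates $\operatorname{sign}(\psi_j-(l/n)\beta_1)$, for $-qn<l\le qn$. Its value is the number of positive answers modulo $n$. Each clock $j\le k$ is read $q$ times in succession.

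2. *Logic.* Boolean gates $\operatorname{sign}(\pm\beta_{v'}\pm\beta_{v''}\pm\beta_1)$ compute a most frequent value $\delta_j$ of the readings of clock $j$. They then compute the addresses, and outputs $o_1,\dots,o_b$ with $o_i=1$ exactly when $\iota_1=i$. This requires only counting, comparisons and tables of size $O(bn)$. Hence at most $q^{C_0}$ gates have been used so far, for an absolute $C_0$.

3. *Drivers.* For each $i\le b$ there is a set $\mathcal F_i$ of $F=q^{C_0+7}$ consecutive gates. The first copies $o_i$, the second copies $\beta_1$, and each later gate $v$ copies gate $v-2$. Their values all equal $1$ if $\iota_1=i$, and alternate otherwise.

The weights incident to any one gate have total modulus $O(q^{C_0+1})$.

Gate $v$ is represented by two atoms $(v,\pm)$, each with target coefficient $s^{-8}$. Put
$$\kappa=q^{-1},\qquad\kappa_1=q^{-2},\qquad\kappa_2=q^{-C_0-4},\qquad\kappa_3=q/F=\kappa_2q^{-2}.$$
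Arrange the gates in the cycle $\mathbb Z_R$. Let $\Gamma_0$ be the matrix on gate atoms with diagonal $\gamma$ and the following other nonzero entries.

- Between atoms of neighbouring gates the entry is $-4\kappa$, except across the edge $\{R-1,0\}$, where it is $-3\kappa$.
- Between the two atoms of one gate it is $6\kappa$, except at gates $0$ and $R-1$, where it is $4\kappa$.

Every row of $\Gamma_0$ has sum $\gamma'=\gamma-10\kappa$.

**The couplings.** Write $d_v=e_{v,+}-e_{v,-}$ and $\Sigma_v=e_{v,+}+e_{v,-}$. Block $k$ of $\Gamma$ is $\Gamma_{\rm lad}\oplus\gamma I_{k+1}\oplus\Gamma_0$ plus the Hessian of the quadratic form
$$\kappa_1d_0\psi_*+\kappa_2d_1(\Sigma_2-\Sigma_0)+\kappa_2\sum_{v\ge2}d_v\Bigl(\chi_v-\sum_{v'<v}w_{vv'}d_{v'}\Bigr)+\kappa_3\sum_i(e_{1,i,+}-e_{1,i,-})\sum_{v\in\mathcal F_i}d_v.\tag{5}$$
This Hessian has zero diagonal. Its first three terms have absolute row sums $O(q^{-2})$, and the last has norm $2\kappa_3\sqrt F$.

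There are at most $q^{C_0+9}\le s^{1/4}$ working atoms in all, so their common component $\bar x$ contributes $O(s^{-3/8})$ to $\|G-I\|$. Thus $\Gamma$ is positive definite, the vectors exist, and $\|G-I\|\le CK^{-3}$. Choose $c>0$ so that this is at most $s^{-c}$ and $s^c\le J$.

The working atoms have total target coefficient $p_{\rm w}\le s^{-7}$. We complete the definition of $y$ by setting
$$p_i=\frac{1-p_{\rm w}-2s^{-7}}N+2s^{-7}\mathbf 1_{i=1}\qquad(i\le N).$$

### 2.3. The idle atoms

From now on $m$ is as in the theorem and all times are at most $m\le e^J$.

We have $\langle y,x_1\rangle=N^{-1}+2\gamma s^{-7}$, while all other atoms have initial correlation within $s^{-7}$ of $N^{-1}$. Hence $f_1=\vartheta x_1$ with $N^{-1}\le\vartheta\le1$. Every atom has inner product $1/N$ with $\bar x$. Therefore
$$M_t:=\langle W_t,\bar x\rangle=\frac{1-\vartheta+2\,(\text{weight of negative picks up to }t)}N,\qquad\|W_t\|\ge\sqrt N\,M_t.\tag{6}$$
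This is the deficit argument of [3, 4]. The quantity $M_t$ is nonnegative and nondecreasing, and our aim is to show that it becomes large.

The idle atoms have $p_i\ge1/(2N)$, and $M_t$ is their average correlation. So Lemma A.1(iii) gives
$$0\le L_t-M_t\le2\sum_ip_i(L_t-c_i(t))\le\Lambda a_t.\tag{7}$$
For working atoms put $h_i=c_i-M=(\Gamma e)_i$. Then
$$\begin{gathered}-2M_t-\Lambda a_t\le h_i(t)\le\Lambda a_t,\\ g_{t+1}=x_i\ \Rightarrow\ h_i(t)\ge0,\qquad g_{t+1}=-x_i\ \Rightarrow\ h_i(t)\le-2M_t.\end{gathered}\tag{8}$$
Call a step *working* if it picks a working atom.

**Lemma 2.2.**

(a) *The sum of $a_u-a_{u-1}$ over working steps $u\le t$ is at most $Ca_t/s$.*

(b) *If steps $u+1,\dots,t$ are all working, then $|c_i(t)|\le L_u+M_t-M_u+a_t/s$ for every idle atom $i$.*

*Proof.* (a) For $\lambda_t=1/t$ the sum is zero, so assume (2).

Suppose that no step up to $t$ is working. Let $\omega_t$ be the difference between the largest and smallest idle correlations. Each step after the first lowers the largest or raises the smallest by $a_t$, and the growth of the coefficients changes differences by at most $2s^{-7}a_t$. Thus
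$$a_t-\omega_{t-1}-2s^{-7}a_t\le\omega_t\le\max(\omega_{t-1},a_t)+2s^{-7}a_t.$$
Since $1/(2N)\le\omega_1\le1$, induction gives $\omega_t\le a_t+2s^{-7}\tau_t$. Hence, for $t\ge2$,
$$\omega_t\ge a_t-a_{t-1}-2s^{-7}\tau_t\ge(C^{-1}\lambda_t^2-2s^{-7})\tau_t.$$
At such a time $|h_i(t)|\le s^{-7}\tau_t$ for all working atoms, whereas $L_t-M_t\ge\omega_t/N$. The first working step therefore occurs only once $\lambda_t\le Cs^{-3}$.

For any $t$, let $V_t$ be the total weight of the working steps up to $t$. Then $\sum_{i\le N}e_i(t)\ge V_t-p_{\rm w}\tau_t$. By Lemma A.1(i),
$$V_t\le p_{\rm w}\tau_t+2\sqrt N\|W_t\|\le\bigl(s^{-7}+4\sqrt{s\lambda_t}\bigr)\tau_t.$$
Consequently $V_t\le C\tau_t/s$ for all $t$. Since $(\lambda_u)$ decreases, summation by parts and (2) bound the sum in (a) by $(C/s)\sum_{u\le t}\lambda_ua_u\le Ca_t/s$.

(b) Let $T=\tau_t-\tau_u$. Each idle coefficient grows by at least $T/(2N)$, so $\|W_t-W_u\|^2\ge T^2/(8N)$. Lemma A.1(ii) and (iii) give $T\le Cs\Lambda a_t$. For idle $i$, the difference $c_i-M$ changes by at most $2s^{-7}T\le a_t/s$. ∎

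### 2.4. Synchronization of the gates

Fix a block. The *count* of a gate atom is its number of positive picks minus its number of negative picks. A *rest time* is a time at which all gate atoms have the same count.

Let $\ell(t)$ be the common count at the last rest time up to $t$, and let $\nu_i(t)$ be the count of atom $i$ minus $\ell(t)$. An increase of $\ell$ is a *completion*. Put
$$\bar e(t)=s^{-8}\tau_t-\sum_{2\le u\le t}a_u\bigl(\ell(u)-\ell(u-1)\bigr),\qquad\bar c(t)=M_t+\gamma'\bar e(t).$$

If $\nu$ is a $0$–$1$ vector, a gate is *empty*, *half full* or *full* according as zero, one or two of its atoms have $\nu_i=1$. The *score* of an atom with $\nu_i=0$ is $-(\Gamma_0\nu)_i/\kappa$.

**Lemma 2.3.** *At every time $t$ the following hold.*

(a) *Either $\nu(t)$ is a $0$–$1$ vector, or its only nonzero entry is $-1$.*

(b) *For gate atoms, $e_i=\bar e-a_t\nu_i+O(a_t/s)$.*

(c) *The number $\bar e$ and the clock coefficients lie in $[-2a_t,2\Lambda a_t]$. Also $|e_{1,i,+}-e_{1,i,-}|\le Cqa_t$.*

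(d) *For a gate atom $i=(v,\pm)$,*
$$c_i=\bar c-a_t(\Gamma_0\nu)_i\pm\kappa_1\psi_*\mathbf 1_{v=0}+O(q^{-3}a_t).$$
*The last two terms are $o(\kappa a_t)$.*

*Proof.* We prove (a) by induction, together with two further statements:

(e) $\bar c(t)\ge-\gamma'a_t/2$.

(f) If $u<t$ and $\nu(u)\ne0$, then step $u+1$ is working.

They hold at $t=1$. Assume that they hold up to $t$. Note that (a) prevents $\ell$ from decreasing.

*Derivation of (b)–(d) up to time $t$.* Summation by parts gives
$$e_i(t)=\bar e(t)-a_t\nu_i(t)+\sum_{u<t}(a_{u+1}-a_u)\nu_i(u).$$
So (b) follows from (f) and Lemma 2.2(a). In particular $|d_v|\le2a_t$.

A clock with coefficient $\psi$ therefore has $h=\gamma\psi+o(a_t)$. By (8), $\psi\le2\Lambda a_t$, and $\psi$ can decrease only from a value at least $-o(a_t)$. This proves the clock bounds.

Next,
$$h_{1,i,+}-h_{1,i,-}=\gamma(e_{1,i,+}-e_{1,i,-})+2\kappa_3\sum_{v\in\mathcal F_i}d_v,$$
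and the last term is at most $4qa_t$ in modulus. The difference $e_{1,i,+}-e_{1,i,-}$ changes only through picks. It can decrease only when the left side is nonnegative, and increase only when the left side is nonpositive. It is therefore $O(qa_t)$.

Differentiating (5) now gives (d). Thus $h_i=\gamma'\bar e+o(a_t)$ when $\nu_i=0$. Such an atom always exists, and $\bar e$ decreases only at a positive pick of such an atom. The bounds on $\bar e$ follow from (8).

*The inductive step for (a) and (f).* If $\nu(t)=0$ there is nothing to prove. Otherwise let $u$ be the last rest time. Steps $u+1,\dots,t$ are working, and $\bar c(t)-\bar c(u)\ge M_t-M_u$.

Suppose first that $\nu(t)$ is a $0$–$1$ vector. By (d), a positive gate pick must have $\nu_i=0$ and a negative one must have $\nu_i=1$. This preserves (a).

Some atom has score at least $2$. Indeed, an empty gate adjacent to a nonempty one gives score at least $3$. If no gate is empty, any half-full gate gives score at least $2$. Step $u+1$ was a positive gate pick, so $L_u=\bar c(u)+o(\kappa a_t)$. Hence some gate atom has
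$$c_i(t)\ge L_u+M_t-M_u+\kappa a_t.\tag{9}$$

Suppose instead that the only nonzero entry is $\nu_i(t)=-1$. By (d) and (e), $c_i(t)\ge(\gamma'/2+9\kappa)a_t$. Every other gate atom satisfies
$$-(\gamma'/2+5\kappa)a_t\le c_{i'}(t)<c_i(t).$$
The only possible gate pick is therefore $+x_i$, which preserves (a). Moreover $L_u=-c_i(u)\le\gamma'a_t/2+o(\kappa a_t)$, and
$$c_i(t)\ge\bar c(u)+M_t-M_u+\gamma a_t-o(\kappa a_t).$$
So (9) holds again.

In both cases (9) and Lemma 2.2(b) show that step $t+1$ is working.

*The inductive step for (e).* Only a completion can decrease $\bar c$. Suppose that one occurs at $t+1$. Let $u'\le t$ be the last time at which $\nu$ had exactly one entry $1$. Step $u'+1$ preferred a positive pick of a second atom to a negative pick of the first. By (d),
$$\bar c(u')+4\kappa a_{u'}\ge\gamma a_{u'}-\bar c(u')-o(\kappa a_{u'}).$$
All steps from $u'+1$ to $t+1$ are working, so $a_{u'}=(1-O(1/s))a_{t+1}$ by Lemma 2.2(a). Thus
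$$\bar c(t+1)\ge(\gamma-5\kappa)a_{t+1}/2-\gamma'a_{t+1}\ge-\gamma'a_{t+1}/2.\qquad∎$$

### 2.5. An interval on which the circuit runs

Let $k$ be the largest integer with $s^7T_k\le1/\lambda_m$. Since $s^{17}\le1/\lambda_m\le m\le e^J$, we have $1\le k\le J$. We work with block $k$.

Divide $a_t$, $\tau_t$, $W_t$ and all quantities linear in them by $a_m$. Then $a_t\le1$ and $\tau_m=1/\lambda_m$. We shall prove that
$$M_m>A_k/20.\tag{10}$$
**Assume from now on that (10) fails.** By (7),
$$L_t<A_k/16\qquad(t\le m).\tag{11}$$

On the final time interval of length $8s^4T_k$ we have
$$1-a_t\le\lambda_t(\tau_m-\tau_t)\le16s^{-3}.$$
By (8) and Lemma 2.3, negative picks of clocks or gate atoms require $M_t\le2$. By (6), their total weight is $O(s)$. Since clock coefficients are bounded, a clock is picked $O(s)$ times during two of its periods. Hence, on any part of the final interval covering at most two periods,
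$$\psi(t)-\psi(u)\equiv\frac{\tau_t-\tau_u}{\text{period}}+O(s^{-2})\pmod 1.\tag{12}$$

In particular, $|\psi_*|\ge1/4$ on some subinterval of length $s^4T_k$. Split it into $s^2$ intervals of length $s^2T_k$. Rounding endpoints changes lengths by at most $2$, which is immaterial here and below. One of these intervals, denoted $\mathcal I$, satisfies
$$\text{weight of all negative picks in }\mathcal I\le q^{-3}(1+M_{\mathcal I}),\tag{13}$$
where $M_{\mathcal I}$ is the value of $M$ at its left end. Otherwise (6) would give $1+M_m\ge(1+2q^{-3}/s)^{s^2}$, which contradicts $M_m\le A_k\le T_k\le e^J$.

No clock or gate atom has a negative pick in $\mathcal I$. Such a pick would force $M_{\mathcal I}\le2$, and its weight alone would violate (13).

A *round* runs from one completion to the next. Between completions $\bar e$ grows at rate $s^{-8}$. By Lemma 2.3(c), a round therefore has length at most $3\Lambda s^8\le T_0$. We discard the incomplete rounds at the ends of $\mathcal I$.

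**Lemma 2.4.** *In each round of $\mathcal I$ the following hold.*

(a) *The gates become half full in the order $0,1,\dots,R-1$, and only afterwards become full. The half-full gates always form an arc of $\mathbb Z_R$.*

(b) *Let $\beta_v$ be the label $\pm$ of the first atom picked at gate $v$. Then $\beta_1=1$, and the logic gates and drivers obey (4).*

(c) *At every time $t$ of the round, the computed digit $\delta_j$ is within $2$ of $n\psi_j(t)$ modulo $n$.*

*Proof.* (a) By Lemma 2.3(d), a picked gate atom must have maximal score. At rest all scores vanish, and the term $\kappa_1|\psi_*|\ge q^{-2}/4$ selects gate $0$.

Suppose that gates $0,\dots,v-1$ are half full and the others are empty. The atoms of gate $v$ have score at least $4$, and all other scores are at most $3$. So gate $v$ is next.

Once no gate is empty, a half-full gate has score at most $3$ if neither neighbour is full, and at least $5$ otherwise. The full gates therefore form a growing arc.

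(b) When gate $v$ is first picked, Lemma 2.3(b) gives $d_{v'}=-\beta_{v'}+O(1/s)$ for $v'<v$, and $d_{v'}=O(1/s)$ for $v'\ge v$. For $v=1$ also $\Sigma_2-\Sigma_0=1+O(1/s)$, so (5) gives $\beta_1=1$. For $v\ge2$,
$$\frac{c_{v,+}-c_{v,-}}{2\kappa_2}=\chi_v+\sum_{v'<v}w_{vv'}\beta_{v'}+o(1/n).$$
For drivers there is an additional error $O(q\kappa_3/\kappa_2)=O(1/q)$, by Lemma 2.3(c). The main term is a nonzero integer for logic gates and drivers, which proves (b).

(c) By (12), $n\psi_j$ moves by at most $1/16+o(1)$ modulo $n$ during a round. By the last display, a reading during which clock $j$ is not picked is within $2$ of $n\psi_j(t)$ modulo $n$, for every $t$ in the round. Such readings take at most five values.

By Lemma 2.3(c), the clock is picked at most $3\Lambda$ times in the round. Since $(q-3\Lambda)/5>3\Lambda$, a most frequent value is the value of an undisturbed reading. ∎

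We write $\iota_j(t)$ for the address computed in the round containing $t$.

### 2.6. One level of the ladder

On the ladder put $z=D(I+B)^\top e$, and define
$$Z_{j,i}=-(z_{j,i,+}+z_{j,i,-}),\qquad\phi_{1,i}=\kappa_3\sum_{v\in\mathcal F_i}d_v,\qquad\phi_{j+1,i}=\frac\rho q\sum_l\Theta_{il}Z_{j,l}\tag{14}$$
for $1\le j\le k$. By construction,
$$h_{j,i,\pm}=z_{j,i,\pm}\pm\phi_{j,i},\qquad Z_{j,i}=-(h_{j,i,+}+h_{j,i,-}).\tag{15}$$

The *oscillation* of a function on an interval is its maximum minus its minimum. Write $\operatorname{osc}(\phi;t,T)$ for the oscillation on the interval of length $T$ ending at $t$.

The next lemma says that $Z_{j,i}$ records the recent oscillation of $\phi_{j,i}$. The difficulty is that picks on higher levels also move $z_j$, and those levels have much larger amplitude.

**Lemma 2.5.** *Let $1\le j\le k$. Suppose that every $\phi_{j,i}$ has oscillation at most $2A_j$ on a final subinterval $\mathcal I'$ of $\mathcal I$. Then, for $t\in\mathcal I'$ at distance at least $C\Lambda sT_k$ from its left end,*
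$$\operatorname{osc}(\phi_{j,i};t,T_j/K^2)-\xi_i(t)\le Z_{j,i}(t)\le\operatorname{osc}(\phi_{j,i};t,T_j)+\xi_i(t),$$
*where $\xi_i(t)\ge0$ and $\sum_i\xi_i(t)\le CqA_j/K$.*

*Proof.* Write $A=A_j$ and $p=p^{(j)}$, so that $pT_j=5A$. In Steps 1–3 we work on a final subinterval of $\mathcal I'$ on which $\sum_i|Z_{j,i}|\le S$, for some $S\ge4bA$. By (11) and (15), $S=4bA_k$ is admissible on all of $\mathcal I'$.

**Step 1: an energy estimate.** Let $U$ be the set of ladder atoms on levels at least $j$. Then
$$h_U=\Gamma_Ue_U+\varphi,\qquad\Gamma_U=(I+B_U)D_U(I+B_U)^\top.$$
Here $B_U$ and $D_U$ are principal submatrices, and $\varphi$ equals $\pm\phi_{j,i}$ on level $j$ and zero above it. The spectrum of $\Gamma_U$ lies in $[1/2,2]$. Since $p^{(j+1)}/p^{(j)}=\rho/(2n)$, the part of the target vector $p_U$ above level $j$ has Euclidean norm at most $p$. Also $\|p_U\|_1\le Cbp$.

Fix an interval $[u,t]$ of length $T$, and let $\Delta_r=e_U(r)-e_U(u)$. Let $V_i^+$ and $V_i^-$ be the weights of the positive and negative picks of $i$ in $(u,t]$. Put
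$$V=\sum_{i\in U}(V_i^++V_i^-),\qquad X=\sum_{i\in U}\min(V_i^+,V_i^-).$$
We expand the increment of $\Delta_r^\top\Gamma_U\Delta_r$ over a step of weight $a$, using
$$\Gamma_U\Delta_r=h_U(r)-h_U(u)-\varphi(r)+\varphi(u).$$

The growth $ap_U$ of the coefficients contributes at most
$$2ap\sum_i\bigl(Z_{j,i}(u)-Z_{j,i}(r)\bigr)+4ap\|\Delta_r\|+4a^2\|p_U\|^2\le Cap\,(S+\|\Delta_r\|).$$
By (8), a positive pick of $i\in U$ contributes at most $2a(h_i(u)+3A)$, including its quadratic term. Since $M_r\ge M_u$, a negative pick contributes at most $2a(-2M_u-h_i(u)+3A)$. Both brackets are at most $4A$, and their sum is $6A-2M_u$. So all picks together contribute at most $8AV-4M_uX$.

Sum over the steps up to each $r\le t$ and absorb $\max_r\|\Delta_r\|$. This gives
$$\|\Delta_t\|^2+M_uX\le C_1\bigl(AV+\mathcal E(T)\bigr),\qquad\mathcal E(T):=pT(S+pT).\tag{16}$$
On the other hand,
$$V=\|Tp_U-\Delta_t\|_1+2X\le CbpT+\sqrt{2Jb}\,\|\Delta_t\|+2X.$$
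If $M_u\ge8C_1A$, then (16) gives $2AX\le(AV+\mathcal E(T))/4$. Otherwise (13) gives $X\le A$. In both cases, multiplying the last display by $A$ and using (16) yields
$$AV\le C\bigl(JbA^2+\mathcal E(T)\bigr).$$

Now $V$ is additive over intervals and $\mathcal E$ is superadditive. Applying (16) to nonoverlapping intervals $[u',t']\subset[u,t]$, we obtain
$$\sum\|e_U(t')-e_U(u')\|^2\le C\bigl(JbA^2+\mathcal E(T)\bigr).\tag{17}$$

**Step 2: the effect of higher levels.** We have
$$z_{j,i,\pm}(t)-z_{j,i,\pm}(u)=D_j\bigl(e_{j,i,\pm}(t)-e_{j,i,\pm}(u)\bigr)+Y_i(u,t),\tag{18}$$
where $Y(u,t)$ is the image of $e_U(t)-e_U(u)$ under a fixed linear map of norm at most $\|B\|$.

Fix $t$ at distance at least $sT_k$ from the left end of the current interval, and consider only $u$ with $\tau_t-\tau_u\le sT_k$. Let $Y_i^*(T)$ be the maximum of $|Y_i(u,t)|$ over those $u$ with $\tau_t-\tau_u\le T$. For $T\ge T_j$ we have $bA^2\le\mathcal E(T)$. So (17) and Lemma A.3 give
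$$\sum_iY_i^*(T)^2\le C\Lambda^2K^{-7}J\,\mathcal E(T)\le CK^{-6}pT(S+pT).\tag{19}$$
Define
$$\zeta_i=\max_u\Bigl(|Y_i(u,t)|-\tfrac25p(\tau_t-\tau_u)\Bigr)\ge0.$$
Splitting according to the size of $\tau_t-\tau_u$, we get
$$\zeta_i\le Y_i^*(T_j)+\sum_T\bigl(Y_i^*(T)-pT/5\bigr)_+,$$
where $T$ runs over $O(\Lambda)$ values $2T_j,4T_j,\dots$.

By (19) and Cauchy–Schwarz, $\sum_iY_i^*(T_j)\le CK^{-3}\sqrt{bAS}\le CK^{-3}S$. If $pT\ge S$, then (19) shows that the term with this $T$ vanishes. If $pT<S$, its sum over $i$ is at most $5\sum_iY_i^*(T)^2/(pT)\le CK^{-6}S$. Therefore
$$\sum_i\zeta_i\le K^{-2}S.\tag{20}$$

**Step 3: the upper bound.** By (11), $\|e\|\le\sqrt s\,A_k$ at all times. Since $psT_k\ge5sA_k$, each atom of level $j$ has a positive pick in every interval of length $sT_k$.

Let $u_\pm+1\le t$ be the last positive pick of $(j,i,\pm)$. By (8) and (15), $z_{j,i,\pm}(u_\pm)\ge\mp\phi_{j,i}(u_\pm)$. Negative picks only increase the coefficient, and $D_j\ge4/5$. Hence (18) gives
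$$Z_{j,i}(t)\le\phi_{j,i}(u_+)-\phi_{j,i}(u_-)-\tfrac25p\,(2\tau_t-\tau_{u_+}-\tau_{u_-})+2+2\zeta_i.$$
If either $u_\pm$ is at distance more than $T_j$ from $t$, the subtracted term is at least $2A$. Thus in all cases
$$-2\Lambda\le Z_{j,i}(t)\le\operatorname{osc}(\phi_{j,i};t,T_j)+2+2\zeta_i.\tag{21}$$

Summing over $i$ and using (20), we find
$$\sum_i|Z_{j,i}(t)|\le3bA+2K^{-2}S\le\max(4bA,S/2).$$
Each repetition of Steps 1–3 shortens the interval by $sT_k$. After $O(\log A_k)=O(\Lambda)$ repetitions we may take $S=4bA$. Then (20) and (21) give the required upper bound.

**Step 4: the lower bound.** With $S=4bA$, a negative pick on level $j$ implies $2M-\Lambda\le Z_{j,i}\le4bA$. By (13), such picks therefore have total weight at most $q^{-3}(1+3bA)\le A/K^2$.

Let $u_+$ and $u_-$ now be arbitrary times in the interval of length $T_j/K^2$ ending at $t$. By (8), (15) and (18),
$$z_{j,i,\pm}(t)\le\Lambda\mp\phi_{j,i}(u_\pm)+\tfrac75pT_j/K^2+A/K^2+\zeta_i.$$
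Add these two inequalities, with $u_+$ maximizing and $u_-$ minimizing $\phi_{j,i}$. Since $\Lambda\le A/K^2$, the lemma follows with $\xi_i=2\zeta_i+CA/K^2$. ∎

### 2.7. Amplification and end of the proof

Put $\eta_j=C_2j/K$, with $C_2$ a sufficiently large constant. Then $j\eta_j=o(1)$ for $j\le J+1$.

**Lemma 2.6.** *For $1\le j\le k+1$ there is a final subinterval $\mathcal I_j$ of the second half of $\mathcal I$, covering at least a third of $\mathcal I$, such that the following hold for every $i$ and every interval $E\subset\mathcal I_j$.*

(i) *The oscillation of $\phi_{j,i}$ on $E$ is at most $(1+\eta_j)A_j$.*

(ii) *It is at most $\eta_jA_j$ if $\iota_j\ne i$ on $E$ and on the preceding interval of length $T_j$.*

(iii) *It is at least $(1-j\eta_j)A_j$ if $\iota_j=i$ on $E$ and $E$ has length at least $16T_{j-1}$.*

*Proof.* For $j=1$ take the second half of $\mathcal I$. Up to an error $O(q/s)$, the function $\phi_{1,i}$ equals $-\kappa_3$ times the sum of $\beta_v$ over the half-full gates of $\mathcal F_i$. By Lemma 2.4, in a round with $\iota_1=i$ this sum stays in $[0,F]$ and attains both endpoints. In any other round it is an alternating sum over at most two intervals, so its modulus is at most $2$. Since $\kappa_3F=A_1$, statements (i)–(iii) hold.

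Assume them for some $j\le k$. By (i), Lemma 2.5 applies on $\mathcal I_j$. Obtain $\mathcal I_{j+1}$ by removing an initial part of length $C\Lambda sT_k$. All these removals together have length $O(J\Lambda sT_k)=o(s^2T_k)$. For $t\in\mathcal I_{j+1}$ we then have
$$-\xi_l(t)\le Z_{j,l}(t)\le(1+\eta_j)A_j+\xi_l(t).\tag{22}$$
If $\iota_j\ne l$ on the interval of length $2T_j$ ending at $t$, then
$$Z_{j,l}(t)\le\eta_jA_j+\xi_l(t).\tag{23}$$
In (14), the errors $\xi_l(t)$ contribute at most $CA_{j+1}/K$. Each row of $\Theta$ has $q$ nonzero entries, so (22) proves (i) for $j+1$.

For (ii), fix $t\in E$ and consider the interval of length $2T_j$ ending at $t$. By (12) and Lemma 2.4(c), each of the digits $\delta_{j+1},\dots,\delta_k$ varies there by at most $5$, and so meets at most one slot. Hence $\iota_{j+1}$ takes at most one nonempty value $i'$ there, and $i'\ne i$. All nonempty values of $\iota_j$ on this interval lie in the support of row $i'$. Thus (23) holds for all but $2q/K$ columns in the support of row $i$. Comparing two times of $E$ in (14) bounds the oscillation by $(\eta_j+C/K)A_{j+1}$.

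For (iii), the interval $E$ contains two periods of clock $j$. In the second period choose times $t_+$ and $t_-$ with
$$n\psi_j(t_+)\equiv20q+o(1),\qquad n\psi_j(t_-)\equiv20q+n/2+o(1)\pmod n.$$
During the interval of length $T_j/K^2$ ending at $t_\pm$, the quantity $n\psi_j$ advances by $25q+o(1)$. It therefore crosses every slot $Q_{r,\pm}$. An advance of one unit takes length $16T_{j-1}$. So, for each $l$ with $\Theta_{il}=\pm1$, we have $\iota_j=l$ throughout a subinterval of at least that length. By (iii) for $j$ and Lemma 2.5,
$$Z_{j,l}(t_\pm)\ge(1-j\eta_j)A_j-\xi_l(t_\pm)\qquad\text{if }\Theta_{il}=\pm1.$$
During the interval of length $2T_j$ ending at $t_\pm$, which is a quarter of a period, the digit meets no slot of the opposite sign. So (23) holds at $t_\pm$ whenever $\Theta_{il}=\mp1$. Consequently
$$\phi_{j+1,i}(t_+)-\phi_{j+1,i}(t_-)\ge(1-j\eta_j-\eta_j-C/K)A_{j+1}\ge\bigl(1-(j+1)\eta_{j+1}\bigr)A_{j+1}.\qquad∎$$

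*Proof of Theorem 2.1.* Since $\iota_{k+1}=1$ at all times, Lemma 2.6(iii) shows that $\phi_{k+1,1}$ oscillates by at least $\rho A_k/2$. By (14), $|Z_{k,l}(t)|\ge A_k/4$ for some $l$ and $t$. But (15) gives $|Z_{k,l}(t)|\le4L_t$, which contradicts (11). This proves (10).

By the maximality of $k$,
$$\lambda_m^{-1}<s^{16}(2n)^{k+1}\le s^{18}(2n)^{k-1}.$$
Hence (3) gives $A_k\ge s^{-9}\lambda_m^{-1/2+\varepsilon}$. Finally, by (6) and (10),
$$\|r_m\|=\lambda_m\|W_m\|\ge\lambda_m\sqrt N\,A_k/20\ge s^{-9}\lambda_m^{1/2+\varepsilon}.\qquad∎$$

### 2.8. The case of very small coherence

The dictionary of Theorem 2.1 has coherence at most $s^{-c}$. For coherence of order $1/s$, the scale considered in [3], the fast rate holds with a polynomial constant.

**Proposition 2.7.** *Let $x_1,\dots,x_s$ be unit vectors whose coherence $\mu=\max_{i\ne j}|\langle x_i,x_j\rangle|$ satisfies $(s-1)\mu\le1/3$. Let $y$ be a convex combination of them. For the schedules of Theorem 2.1 and $\mathcal D=\{\pm x_i\}$,*
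$$\|r_m\|_2\le7s\lambda_m\qquad(m\ge1).$$

*Proof.* We use the notation of Section 2.1. From $|c_i-e_i|\le\|e\|_\infty/3$ we get $\|e\|_\infty\le3L/2$ and $|c_i-e_i|\le L/2$. Applied to $y$, this shows that the first pick is positive.

A positive pick of $i$ requires $e_i\ge0$, so $e_i(t)\ge-a_t$ at all times. A negative pick requires $e_i\le-L_t/2$. It therefore requires $L_t\le2a_t$, and hence $\sum_ie_i\le3sa_t$.

The sum $\sum_ie_i$ starts at a value at most $1$. It changes only at negative picks, by twice their weight. So it never exceeds $(3s+2)a_t$, and
$$\|W_t\|\le\|e\|_1\le\sum_ie_i+2sa_t\le7sa_t.\qquad∎$$

**Example 2.8 (Polylogarithmic sparsity).** Fix $\alpha\in(0,1]$, let $m$ be large, and take $s=\lceil(\log m)^{1/c}\rceil$. The target of Theorem 2.1 has $\|r_m\|_2\ge m^{-\alpha/2-2\varepsilon}$. With the same coefficients and exactly orthonormal atoms, Proposition 2.7 gives $\|r_m\|_2\le m^{-\alpha+o(1)}$. A perturbation of the Gram matrix that tends to zero in operator norm thus essentially halves the exponent.

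## 3. Relation to other greedy learning methods

***Frank–Wolfe methods.*** In coefficient space, our problem is to minimize $\frac12(u-p)^\top G(u-p)$ over the unit $\ell_1$ ball of $\mathbb R^s$. Its condition number is $1+o(1)$. With steps $2/(m+1)$ the objective error is asymptotically $O(m^{-2})$ [10]. Theorem 2.1 shows that it exceeds $s^{-18}m^{-1-2\varepsilon}/2$ for $2s^{17}\le m\le\exp(s^c)$.

The lower bound based on sparsity of the iterates [12] lasts only for $O(s)$ steps, although it applies to a much larger class of methods. The variant with away steps and line search converges linearly on our problem, with constants polynomial in $s$ [13].

***Herding and perceptron cycling.*** For $\lambda_m=1/m$, recursion (1) is herding [2, 8]. The supremum of $m\|r_m\|$ over all runs is the Frank–Wolfe constant studied by Harks and Prochno [11]. They show that it is polynomial in the smoothed sense, of order $\sqrt s$ for Gaussian polytopes, and unbounded for triangles that become flat.

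Taking $\varepsilon=1/4$, our theorem makes this constant at least $\exp(s^c/5)$ for an almost isometric image of the cross-polytope. So it has no worst-case bound polynomial in the dimension, the number of vertices and the conditioning of the polytope.

***Matching pursuit.*** On our dictionary, $\max_i\langle r,x_i\rangle^2\ge\|r\|^2/(2s)$ for every $r$. Matching pursuit therefore satisfies $\|r_m\|\le e^{-m/(4s)}$, and its orthogonal version terminates within $s$ steps. The regression problem itself is easy. The delay is caused by the prescribed relaxation.

***Origin of the techniques.*** Identity (6) comes from [3, 4], and the rescaling (1) is standard; see [10]. The use of the last pick in Lemma 2.5 follows Skorokhod's formula for one-dimensional reflection. The ladder is inspired by rectifier voltage multipliers. Simulating circuits with symmetric couplings is a known idea for Hopfield networks [14].

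## 4. Discussion and implications

***Step-size schedules.*** For $\alpha>1$, identity (6) gives $\|r_m\|\ge P_\alpha/(2\sqrt s)$ for the PRGA on our instance. This is the stagnation found in [3]. Together with Theorem 2.1, it determines the best exponent $\theta$ for which $\|r_m\|\le\operatorname{poly}(s)\,m^{-\theta}$ can hold for all almost orthonormal systems:
$$\theta=\alpha/2\quad(0<\alpha\le1),\qquad\theta=0\quad(\alpha>1).$$
These are the same exponents as for arbitrary dictionaries. In particular, no power schedule improves on the DeVore–Temlyakov exponent $1/2$.

***Compressible targets.*** For $0<\beta<1$, our coefficients satisfy $\|p\|_{\ell_\beta}\le s^{1/\beta}$. Hence the exponent cannot be improved by allowing a constant polynomial in the $\ell_\beta$ quasi-norm either.

***Limits of the result.*** The exponent $c$ is small and $s_0$ is very large, so the construction is not suited to numerical simulation. Its target has coefficients of very different sizes, and the theorem makes no claim about typical problems. We do not know whether $s=O(\log m)$ atoms suffice, where between coherence $1/s$ and $s^{-c}$ the polynomial bound ends, or whether irregular or randomized schedules avoid the cascade.

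## 5. Conclusion

An infinite sum of step sizes removes the stagnation of the PRGA, but it does not make the algorithm adapt to sparsity. For every $0<\alpha\le1$, the general bound $m^{-\alpha/2}$ has the sharp exponent on noiseless problems with polylogarithmically many, almost orthonormal atoms. This holds for exact selection and every tie-breaking rule, and the analogous statement holds for the standard Frank–Wolfe schedule. Coherence of order $1/s$ guarantees the fast rate with a polynomial constant, whereas a Gram matrix close to the identity in operator norm does not.

## Appendix A. Auxiliary results

Part (iii) of the first lemma uses the suffix-averaging argument of Shamir and Zhang [15].

**Lemma A.1.** *Let $y\in\operatorname{conv}(\mathcal D)$, and let $(W_t)$ satisfy (1) with greedy selection, $\|W_1\|\le2$ and $1=a_1\le a_2\le\cdots$. Put $\sigma(w)=\max_{g\in\mathcal D}\langle w,g-y\rangle\ge0$ and $\sigma_t=\sigma(W_t)$. Then:*

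(i) $\|W_t\|^2\le4a_t\tau_t$.

(ii) $\|W_t-W_u\|^2\le(\tau_t-\tau_u)(2\sigma_u+4a_t)$ *for* $u\le t$.

(iii) $\sigma_t\le a_t(8+2\log t)$.

*Proof.* For every vector $w$, the greedy choice gives
$$\|W_{r+1}-w\|^2\le\|W_r-w\|^2+2a_{r+1}(\sigma(w)-\sigma_r)+4a_{r+1}^2.$$
Summing with $w=0$ gives (i), and summing with $w=W_u$ gives (ii).

For (iii), perform step $t+1$ with weight $a_{t+1}=a_t$. This does not affect $W_1,\dots,W_t$. Let $\bar\sigma_u$ be the average of $\sigma_u,\dots,\sigma_t$ with weights $a_{u+1},\dots,a_{t+1}$. Summing with $w=W_u$ gives $\bar\sigma_u\le\sigma_u+2a_t$. Hence
$$\bar\sigma_{u+1}-\bar\sigma_u=\frac{a_{u+1}(\bar\sigma_u-\sigma_u)}{a_{u+2}+\dots+a_{t+1}}\le\frac{2a_t}{t-u}.$$
Now sum over $u<t$, and use $\bar\sigma_t=\sigma_t$ and $\bar\sigma_1\le4+2a_t$. ∎

**Lemma A.2.** *If $q$ is large and $1\le K\le q^{1/12}$, a matrix $\Theta$ with the three properties listed in Section 2.2 exists.*

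*Proof.* For each row and each group, choose a column and a sign independently and uniformly. The overlap of two rows is binomial with parameters $q$ and $1/K$. By Hoeffding's inequality, some overlap exceeds $2q/K$ with probability at most $b^2e^{-2q/K^2}=o(1)$.

Condition on the positions. For unit vectors $w,w'$, Hoeffding's inequality gives $\mathbb P(|w^\top\Theta w'|>4\sqrt b)\le2e^{-8b}$. A union bound over two $1/4$-nets of the sphere, each of size at most $9^b$, shows that $\|\Theta\|\le8\sqrt b$ with probability $1-o(1)$. ∎

The last lemma is the classical Rademacher–Menshov argument.

**Lemma A.3.** *Let $Y_0,\dots,Y_r\in\mathbb R^b$, with $r\ge1$. Suppose that $\sum\|Y_{t'}-Y_{u'}\|^2\le Q$ for every family of nonoverlapping intervals $[u',t']\subset[0,r]$. Then*
$$\sum_i\max_{0\le u\le r}|Y_{r,i}-Y_{u,i}|^2\le(1+\log_2r)^2Q.$$

*Proof.* Use dyadic intervals counted backwards from $r$. Each $[u,r]$ is a union of such intervals, at most one of each size, and there are at most $1+\log_2r$ sizes. By Cauchy–Schwarz, the $i$th maximum is at most $1+\log_2r$ times the sum of the squared increments of coordinate $i$ over all dyadic intervals. Sum over $i$ and apply the hypothesis to each size. ∎

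## References

[1] E. Amaldi, R. Hauser, *Boundedness theorems for the relaxation method*, Math. Oper. Res. 30 (2005).

[2] F. Bach, S. Lacoste-Julien, G. Obozinski, *On the equivalence between herding and conditional gradient algorithms*, ICML (2012).

[3] P. M. Berná, *Step-size decay and structural stagnation in greedy sparse learning*, arXiv:2603.07703.

[4] P. M. Berná, A. García, *Convergence analysis of greedy algorithms with adaptive relaxation in Hilbert spaces*, arXiv:2602.01421.

[5] H. D. Block, S. A. Levin, *On the boundedness of an iterative procedure for solving a system of linear inequalities*, Proc. Amer. Math. Soc. 26 (1970).

[6] R. A. DeVore, V. N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. 5 (1996), 173–187.

[7] A. García, *Greedy algorithms: a review and open problems*, J. Inequal. Appl. 2025, 11 (2025).

[8] A. Gelfand, Y. Chen, L. van der Maaten, M. Welling, *On herding and the perceptron cycling theorem*, NIPS (2010).

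[9] T. Harks, *Polyhedral invariance and quantitative bounds for robust greedy dynamics*, arXiv:2609.18342.

[10] T. Harks, *Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes*, arXiv:2610.17127.

[11] T. Harks, J. Prochno, *High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics*, arXiv:2612.49211.

[12] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, ICML (2013).

[13] S. Lacoste-Julien, M. Jaggi, *On the global linear convergence of Frank–Wolfe optimization variants*, NIPS (2015).

[14] P. Orponen, *The computational power of discrete Hopfield nets with hidden units*, Neural Computation 8 (1996).

[15] O. Shamir, T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, ICML (2013).
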